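\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sz}{S^{(0)}}
\newcommand{\sz}{s^{(0)}}
\newcommand{\trp}{^{\mathsf{T}}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{A Leave-One-Out Proof of the Asymptotics for Dynamic Recurrent Event Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Pe\~na's limit theorem for the
partial likelihood and Aalen-Breslow-Nelson estimators in dynamic recurrent
event models. It yields the two asymptotic representations, the Gaussian
limits, and their independence. The non-predictable weights in these models
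are handled by deleting each unit from its own weight and computing a
variance. The proof uses a finite second moment of the number of events per
unit. This condition is absent from the original statement and is automatic
in the usual cases. An example shows that the original statement is false
without it, even if a moment of any given order below two is assumed.
\end{abstract}

\section{Introduction and Background}
\label{sec-intro}

A machine that is repaired after each breakdown, or a patient who is treated
after each relapse, has an effective age that differs from the time spent
under observation. In the models of Pe\~na and Hollander \cite{PenHol04}, the
baseline hazard is evaluated at this age and is then adjusted for covariates
and for past events. Semiparametric estimators were constructed in
\cite{PenSlaGon07}. Their joint limit law is the main result, Theorem~4, of
Pe\~na \cite{Pen14}.

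That law has the form found by Andersen and Gill \cite{AndGil82} for the Cox
model, but their martingale proof does not carry over. The set of units at
risk at a given age is known only at the end of the study, so the weights in
the estimators are not predictable. The proof in \cite{Pen14} refers this
difficulty to a weak convergence theorem for doubly-indexed processes. That
theorem is justified there by analogy with \cite{PenStrHol00}, which builds
on \cite{Sel88}. Related models are studied in
\cite{Gil80,DorHolSet97,AdeSto15,BeuBorDoy20}. The customary alternative to
martingales, as in \cite{LinWeiYanYin00}, combines empirical processes with
bounded variation of the weights, which is not assumed in \cite{Pen14}.
Another is to use $U$-statistics, as in \cite{DabHo06}, where leave-one-out
risk processes are built into the estimator.

Our proof rests on one direct estimate, Theorem~\ref{theo-replace}. Once a
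unit is deleted from its own weight, the weight is independent of that unit
and predictability is no longer an issue. This device, with the covariance
identity (\ref{double centring}), comes from the literature on algorithmic
stability; see Chen, Syrgkanis and Austern \cite[Lemma~2]{CheSyrAus22}, and
also \cite{BayBayJanMac20}. What we add is that nonnegativity of the at-risk
processes forces the resulting variance to be $o(n^{-1/2})$, so that a union
bound over $\sqrt n$ ages gives uniformity. No doubly-indexed limit theory,
martingale central limit theorem, variation bound, or $U$-process is needed.
What remains is the Taylor argument of \cite{AndGil82} and a textbook central
limit theorem for independent and identically distributed (IID) summands.

We obtain every conclusion of Theorem~4 of \cite{Pen14} and of its two
corollaries. We use the conditions (C1)--(C5) of that paper, with two
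informal clauses made precise, and one further condition (M): the number of
events per unit has a finite second moment. Some addition is unavoidable,
because the theorem as printed is false, and no lower moment would do.

Sections \ref{sec-models} and \ref{sec-estimators} recall the model and the
estimators. Section \ref{sec-prelim} contains the conditions and the key
estimate. Consistency is treated in section \ref{sec-consistency} and the
main theorem in section \ref{sec-distribution}. Section \ref{sec-moment},
which is not needed for the proof, shows when (M) is automatic and gives the
counterexample.

\section{Class of Dynamic Models}
\label{sec-models}

A unit is followed over the calendar period $[0,s^*]$. It carries a
filtration, a non-explosive counting process $N^\dagger$, a predictable
at-risk indicator $Y^\dagger$, and a predictable effective age $\cE$ with
$0\le\cE(v)\le v$. Between successive events $\cE$ is increasing and
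differentiable; at an event we use its left limit and left derivative. The
relative risk $\kappa(v;\eta)$ is bounded and predictable, and $\eta$ ranges
over an open set $\Gamma\subset\Re^k$. The leading example is
$\kappa(v;\eta)=\rho[v,N^\dagger(v-);\alpha]\,\psi[\mathbf X(v)\beta]$ with
$\eta=(\alpha,\beta)$. As in \cite{Pen14}, we divide by $\kappa$ and $\cE'$,
so both are taken to be positive.

Let $\eta^0$ and $\Lambda_0(t)=\int_0^t\lambda_0(w)\,dw$ be the true
parameters. The model states that $M^\dagger=N^\dagger-A^\dagger$ is a
zero-mean square-integrable martingale, where
\[
A^\dagger(dv)=Y^\dagger(v)\,\lambda_0[\cE(v)]\,\kappa(v;\eta^0)\,dv .
\]

We observe $n$ IID units on a complete probability space. We write $\PP$ for
probability and expectation, and $\Pn$ for the average over the units. An
omitted parameter is $\eta^0$, dots denote derivatives in $\eta$,
$a^{\otimes2}=aa\trp$, and $0/0=0$. The letter $C$ denotes constants that may
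change from line to line.

\section{Semiparametric Estimators}
\label{sec-estimators}

\subsection{Age-Indexed Processes}

Fix $t^*$ and let $\cT=(0,t^*]$. Age zero is left out because no unit is at
risk there. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its
supremum over $\cT$. Integrals against $N^\dagger$, $A^\dagger$ or
$M^\dagger$ always extend over $\{v\le s^*:\cE(v)\in\cT\}$. Let $N$, $A$ and
$M$ be the images on $\cT$ of these three measures under $\cE$. Thus $M(dw)$
is the $M(s^*,dw)$ of \cite{Pen14}; we suppress $s^*$ throughout.

For a calendar-time process $f$, define the finite sum
\[
Y[f](w;\eta)=\sum_{v\le s^*:\ \cE(v)=w}
f(v)\,\frac{Y^\dagger(v)\kappa(v;\eta)}{\cE'(v)} .
\]
Then $Y=Y[1]\ge0$ is the generalized at-risk process. Substituting
$w=\cE(v)$ between successive events gives, path by path,
\begin{equation}
\label{change}
\int f\,dA^\dagger=\int_\cT Y[f]\,d\Lambda_0
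\end{equation}
for every $A^\dagger$-integrable $f$. In particular, $dA=Y\,d\Lambda_0$.

\subsection{Estimators of $\eta$ and $\Lambda_0$}

Put $z^{(1)}=\dot\kappa/\kappa$, $z^{(2)}=\ddot\kappa/\kappa$, and
\[
\Sz=\Pn Y,\qquad Q_n^{(j)}=\Pn Y[z^{(j)}]/\Sz,\quad j=1,2 .
\]
Thus $Q_n^{(1)}=\dot S^{(0)}/\Sz$ and $Q_n^{(2)}=\ddot S^{(0)}/\Sz$. The
superscript $(1)$ will usually be dropped. The normalized log partial
likelihood and its gradient are
\begin{align*}
l_n(\eta)&=\Pn\int\bigl[\log\kappa(v;\eta)-\log\Sz(\cE(v);\eta)\bigr]N^\dagger(dv),\\
\Psi_n(\eta)&=\Pn\int\bigl[z(v;\eta)-Q_n(\cE(v);\eta)\bigr]N^\dagger(dv).
\end{align*}
The estimator $\hat\eta_n$ is a root of $\Psi_n$. The estimator of
$\Lambda_0$ is $\hat\Lambda_n(t)=\tilde\Lambda_n(t;\hat\eta_n)$, where
\[
\tilde\Lambda_n(t;\eta)=\int_0^t\frac{\Pn N(dw)}{\Sz(w;\eta)} .
\]
We also need
\[
B_n(t;\eta)=-\nabla_\eta\tilde\Lambda_n(t;\eta)
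=\int_0^t\frac{Q_n(w;\eta)}{\Sz(w;\eta)}\,\Pn N(dw).
\]

\section{Preliminaries for Asymptotics}
\label{sec-prelim}

Let $\cB\subset\Gamma$ be a closed ball centered at $\eta^0$. All limits in
the following conditions are deterministic.

\begin{enumerate}
\item[(C1)] $\kappa$ is twice continuously differentiable in $\eta$, and
differentiation under the integral is dominated:
$\PP\int\sup_{\eta\in\cB}|z(v;\eta)|\,N^\dagger(dv)<\infty$.
\item[(C2)] $\Sz\pto\sz$ uniformly on $\cT\times\cB$, where $\inf\sz>0$, and
$\Lambda_0(t^*)<\infty$.
\item[(C3)] $Q_n^{(j)}\pto q^{(j)}$ uniformly on $\cT\times\cB$, for $j=1,2$.
\item[(C4)] At $\eta^0$, $\Pn Y[z^{\otimes2}]/\Sz-Q_n^{\otimes2}\pto\mathbf v$
uniformly on $\cT$, and $\Sigma=\int_\cT\mathbf v\,\sz\,d\Lambda_0$ is
positive definite.
\item[(C5)] For $j=1,2$, $z^{(j)}(v;\eta)-Q_n^{(j)}(\cE(v);\eta)$ is bounded
by a constant when $\eta\in\cB$ and $\cE(v)\in\cT$.
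\item[(M)] $\PP[N(\cT)^2]<\infty$.
\end{enumerate}

Conditions (C1)--(C5) are the parts that we need of the conditions with the
same names in \cite{Pen14}. There, the interchange of derivative and integral
in (C1) is stated in words, and the lower bound in (C2) carries no quantifier
on $\eta$. We have given both their usual locally uniform meaning. This adds
nothing when $\dot\kappa/\kappa$ is bounded on $\cB$. All six conditions are
in force until section \ref{sec-moment}.

Along a subsequence, the convergence in (C2) and (C3) is almost sure. Hence
$\sz$ and $q^{(j)}$ are measurable in $w$ and continuous in $\eta$, and by
(C5) the predictable processes
\[
\zeta^{(j)}(v;\eta)=z^{(j)}(v;\eta)-q^{(j)}(\cE(v);\eta),\qquad j=1,2,
\]
are bounded by a constant.

\begin{lemm}
\label{lemm-means}
At $\eta^0$ and at every age in $\cT$,
\[
\PP Y=\sz,\qquad \PP Y[\zeta^{(j)}]=0,\qquad
\PP Y[\zeta^{\otimes2}]=\sz\mathbf v .
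\]
\end{lemm}

\begin{proof}
The first identity follows from (C2) and the strong law for nonnegative
variables. The other variables are bounded by $CY$, so they too obey the law
of large numbers. By (C2)--(C4), their averages
$\Pn Y[\zeta^{(j)}]=\Sz(Q_n^{(j)}-q^{(j)})$ and
\[
\Pn Y[\zeta^{\otimes2}]=\Pn Y[z^{\otimes2}]-\Sz Q_n^{\otimes2}
+\Sz(Q_n-q)^{\otimes2}
\]
tend to $0$ and $\sz\mathbf v$.
\end{proof}

So $N$ and $A$ have the same mean measure $d\mu=\sz\,d\Lambda_0$, which is
finite and has no atoms. For bounded predictable $f$, the martingale isometry
reads
\begin{equation}
\label{isometry}
\PP\int f\,dM^\dagger=0,\qquad
\PP\Bigl(\int f\,dM^\dagger\Bigr)^{\otimes2}
=\int_\cT\PP Y[f^{\otimes2}]\,d\Lambda_0 .
\end{equation}
In particular, for a bounded deterministic function $H$ of age, $\int H\,dM$
has mean zero and variance $\int H^2d\mu$.

We now show that the random weights may be replaced by their limits.

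\begin{theo}
\label{theo-replace}
At $\eta^0$, and uniformly in $t\in\cT$,
\[
\sqrt n\int_0^t\Bigl[\frac{I\{\Sz>0\}}{\Sz}-\frac1{\sz}\Bigr]d\Pn M\pto0,
\qquad
\sqrt n\int_0^t(Q_n-q)\,d\Pn M\pto0 .
\]
\end{theo}

\begin{proof}
Define the $\Re^{1+k}$-valued process $U=(Y-\sz,\,Y[\zeta])/\sz$. It has mean
zero by Lemma \ref{lemm-means}. Its average
\[
\bar U=\Pn U=\Bigl(\frac{\Sz}{\sz}-1,\ \frac{\Sz}{\sz}(Q_n-q)\Bigr)
\]
satisfies $\|\bar U\|\pto0$. The map $x\mapsto x/(1+x_0)$, where $x_0$ is the
first coordinate of $x$, sends $\bar U$ to $(1-\sz/\Sz,\,Q_n-q)$. Precede
this map by the projection onto the ball $\{|x|\le1/2\}$, and recall that
$1/\sz$ is bounded. When $\|\bar U\|\le1/2$, each coordinate of the two
integrands then equals $H(w)=\phi(w,\bar U(w))$ for a deterministic $\phi$
with
\begin{equation}
\label{lipschitz}
\phi(w,0)=0,\qquad|\phi(w,x)-\phi(w,y)|\le C(1\wedge|x-y|).
\end{equation}
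It suffices to show that $R_n(t)=\sqrt n\int_0^tH\,d\Pn M$ satisfies
$\|R_n\|\pto0$.

\medskip\noindent
\emph{Step 1: the influence of one unit.} Let $L=N+A$ and $\ell=1+L(\cT)$.
Since $A=N-M$, condition (M) gives $\PP\ell^2<\infty$. We claim that
\begin{equation}
\label{delta}
\delta_n\equiv\PP\bigl[\ell\,(1\wedge\|U\|/n)\bigr]=o(n^{-1/2}).
\end{equation}
We have $|U|\le C(1+Y/\sz)$, and $Y_i\le n\Sz$ by nonnegativity. By (C2),
there is therefore a constant $c$ such that $\max_{i\le n}\|U_i\|\le cn$ with
probability tending to one. By independence, $n\PP\{\|U\|>cn\}\to0$. Hence
\[
\PP(\|U\|\wedge n)^2=\int_0^n2x\,\PP\{\|U\|>x\}\,dx=o(n),
\]
and (\ref{delta}) follows from the Cauchy-Schwarz inequality. Also
$\int|U|\,d\mu\le C[\mu(\cT)+A(\cT)]\le C\ell$. So, with
$h(x)=|x|(1\wedge|x|)$,
\begin{equation}
\label{h bound}
n\,\PP\int h(U/n)\,d\mu\le C\delta_n .
\end{equation}

\medskip\noindent
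\emph{Step 2: deletion.} Let $H_i$ be $H$ with $\bar U$ replaced by
$\bar U-U_i/n$. It does not involve unit $i$. Put
$R_n'(t)=n^{-1/2}\sum_i\int_0^tH_i\,dM_i$. By (\ref{lipschitz}),
\[
\PP\|R_n-R_n'\|\le\sqrt n\,\PP\int|H-H_1|\,dL_1\le C\sqrt n\,\delta_n\to0 .
\]

\medskip\noindent
\emph{Step 3: the variance.} Fix $t$ and write $\xi_i=\int_0^tH_i\,dM_i$, so
that
\[
\PP R_n'(t)^2=\PP\xi_1^2+(n-1)\PP\xi_1\xi_2 .
\]
Independent centered vectors $X_j$ satisfy
$\PP(1\wedge|\sum X_j|^2)\le4\sum\PP h(X_j)$. To see this, split $X_j$ into
the centered versions of $X_jI\{|X_j|\le1\}$ and $X_jI\{|X_j|>1\}$, and use
$1\wedge|x+y|^2\le2|x|^2+2|y|$. Conditioning on units $2,\ldots,n$, we get
from (\ref{isometry}), (\ref{lipschitz}) and (\ref{h bound}) that
\[
\PP\xi_1^2\le C\int\PP\Bigl(1\wedge\Bigl|\sum_{j\ge2}U_j/n\Bigr|^2\Bigr)d\mu
\le C\delta_n .
\]
Next let $H_{12}$ be $H$ with both units $1$ and $2$ deleted, and put
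$\xi_i'=\int_0^tH_{12}\,dM_i$ for $i=1,2$. The variable $\xi_1'$ does not
involve unit $2$, while $\xi_2$ and $\xi_2'$ have mean zero given all units
other than $2$. Thus $\PP\xi_1'\xi_2=\PP\xi_1'\xi_2'=0$, and likewise
$\PP\xi_1\xi_2'=0$. It follows that
\begin{equation}
\label{double centring}
\PP\xi_1\xi_2=\PP(\xi_1-\xi_1')(\xi_2-\xi_2') .
\end{equation}
By the Cauchy-Schwarz inequality and symmetry, this is at most
\[
\PP(\xi_1-\xi_1')^2=\PP\int_0^t(H_1-H_{12})^2d\mu
\le C\,\PP\int h(U_2/n)\,d\mu\le C\delta_n/n .
\]
Hence $\PP R_n'(t)^2\le C\delta_n$, with $C$ independent of $t$.

\medskip\noindent
\emph{Step 4: uniformity.} Cut $\cT$ into $m=\lceil\sqrt n\,\rceil$ intervals
$I_j=(t_{j-1},t_j]$ of equal $\mu$-measure. Then
$\PP\max_jR_n'(t_j)^2\le Cm\delta_n\to0$, so $\max_j|R_n(t_j)|\pto0$ by
Step~2. For $t\in I_j$,
\[
|R_n(t)-R_n(t_j)|\le C\|\bar U\|\,\sqrt n\,\Pn L(I_j).
\]
The variables $\sqrt n\,\Pn L(I_j)$ have means at most $2\mu(\cT)$, and their
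variances add up to at most $\PP\sum_jL(I_j)^2\le\PP\ell^2$. Their maximum is
therefore $O_p(1)$. Since $\|\bar U\|\pto0$, the proof is complete.
\end{proof}

Define the normalized IID sums
\[
Z_{1n}=\sqrt n\,\Pn\int\zeta\,dM^\dagger,\qquad
Z_{2n}(t)=\sqrt n\,\Pn\int_0^t\frac{dM}{\sz}.
\]
By (\ref{change}),
$\Pn\int(z-Q_n\circ\cE)\,dA^\dagger=\int(\Pn Y[z]-Q_n\Sz)\,d\Lambda_0=0$.
Theorem \ref{theo-replace} therefore gives
\begin{gather}
\sqrt n\,\Psi_n(\eta^0)=\sqrt n\,\Pn\int(z-Q_n\circ\cE)\,dM^\dagger
=Z_{1n}+o_p(1),\label{score}\\
\sqrt n\int_0^t\frac{I\{\Sz>0\}}{\Sz}\,d\Pn M=Z_{2n}(t)+o_p(1),
\label{hazard}
\end{gather}
the latter uniformly in $t$. Note that $Z_{1n}=O_p(1)$ by (\ref{isometry}).

\section{Consistency Properties}
\label{sec-consistency}

The derivatives of $\Psi_n$ and $\tilde\Lambda_n$ require only the law of
large numbers. Put $b(t)=\int_0^tq\,d\Lambda_0$ and, for small $r$,
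\[
\Delta_n(r)=\sup_{|\eta-\eta^0|\le r}
\bigl\{|\dot\Psi_n(\eta)+\Sigma|+\|B_n(\cdot\,;\eta)-b\|\bigr\}.
\]

\begin{lemm}
\label{lemm-derivatives}
For each small $r$, $\Delta_n(r)\le\epsilon(r)+o_p(1)$, where $\epsilon(r)$
is deterministic and tends to zero as $r\downarrow0$.
\end{lemm}

\begin{proof}
The variable $G=\int(1+\sup_\cB|q|)\,dN$ is integrable, by (C1) and the
boundedness of $\zeta$. Differentiation gives
\[
\dot\Psi_n=\Pn\int\bigl[z^{(2)}-z^{\otimes2}
-(Q_n^{(2)}-Q_n^{\otimes2})\circ\cE\bigr]dN^\dagger .
\]
Replacing $\Sz$ and $Q_n^{(j)}$ by their limits changes $\dot\Psi_n$ and
$B_n$ by at most $o_p(1)\Pn G=o_p(1)$, uniformly on $\cT\times\cB$. It turns
them into $\Pn F(\eta)$ and $\Pn F_t(\eta)$, where
\begin{align*}
F&=\int\bigl[\zeta^{(2)}-\zeta^{\otimes2}-\zeta(q\circ\cE)\trp
-(q\circ\cE)\zeta\trp\bigr]dN^\dagger,&
F_t&=\int_0^t\frac{q}{\sz}\,dN .
\end{align*}
These are finite sums of continuous functions of $\eta$, bounded by $CG$. By
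dominated convergence, the mean $\epsilon(r)$ of
\[
\sup_{|\eta-\eta^0|\le r}\Bigl\{|F(\eta)-F(\eta^0)|
+\sup_t|F_t(\eta)-F_t(\eta^0)|\Bigr\}
\]
tends to zero with $r$. The sample average of this variable is
$\epsilon(r)+o_p(1)$, so it remains to treat $\eta=\eta^0$.

Replacing $N^\dagger$ by its compensator and using (\ref{change}) and
Lemma \ref{lemm-means}, we find $\PP F(\eta^0)=-\Sigma$ and
$\PP F_t(\eta^0)=b(t)$. Now apply the law of large numbers. It holds
uniformly in $t$ by the Glivenko-Cantelli argument, since each coordinate of
$F_t(\eta^0)$ is a difference of two nondecreasing processes with bounded
continuous means.
\end{proof}

Call $\hat\eta_n$ a \emph{consistent root} if $\hat\eta_n\pto\eta^0$ and
$\PP\{\Psi_n(\hat\eta_n)=0\}\to1$.

\begin{theo}
\label{theo-consistency}
For every sufficiently small fixed $r>0$, the maximizer of $l_n$ over
$\{|\eta-\eta^0|\le r\}$ is a consistent root. Any other consistent root
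equals it with probability tending to one.
\end{theo}

\begin{proof}
Let $4c$ be the least eigenvalue of $\Sigma$, and let $\epsilon(r)<c$. With
probability tending to one, all eigenvalues of $-\dot\Psi_n$ exceed $2c$
throughout the ball. Then $l_n$ is strictly concave there, and
\[
l_n(\eta)-l_n(\eta^0)\le|\Psi_n(\eta^0)|\,|\eta-\eta^0|-c|\eta-\eta^0|^2 .
\]
The maximizer is thus within $|\Psi_n(\eta^0)|/c$ of $\eta^0$, and this is
$o_p(1)$ by (\ref{score}). When it is interior, it is the only root in the
ball.
\end{proof}

Conditions (C1)--(C5) allow $\kappa$ to be periodic in $\eta$, so they cannot
make every root consistent. The main theorem necessarily concerns a
consistent root. The proof in \cite{Pen14} also uses consistency, for which a
further separation hypothesis is imposed in Theorem~2 of that paper. We do
not use or reprove that global criterion. What follows applies to every
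consistent root, however it is selected.

\section{Distributional Properties}
\label{sec-distribution}

Let $W_n=\sqrt n(\hat\Lambda_n-\Lambda_0)$ and
\[
V_n(t)=W_n(t)+\sqrt n(\hat\eta_n-\eta^0)\trp B_n(t;\eta^0).
\]
We use the bracketing central limit theorem \cite[Theorem~19.5]{Vaa98} in the
following special case. Suppose that a class $\mathcal G$ of
square-integrable functions of one unit can be covered, as
$\varepsilon\downarrow0$, by $O(\varepsilon^{-2})$ brackets
$\{g:g_1\le g\le g_2\}$ with $\PP(g_2-g_1)^2\le\varepsilon^2$. Then
$\sqrt n(\Pn-\PP)$ converges weakly, in the uniform norm over $\mathcal G$,
to a tight zero-mean Gaussian process.

\begin{theo}
\label{theo-main}
Assume (C1)--(C5) and (M), and let $\hat\eta_n$ be a consistent root. Then
\begin{equation}
\label{rep eta}
\sqrt n(\hat\eta_n-\eta^0)=\Sigma^{-1}\sqrt n\,\Pn\int
\Bigl[\frac{\dot\kappa}{\kappa}(v)-\frac{\dot S^{(0)}}{\Sz}(\cE(v))\Bigr]
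M^\dagger(dv)+o_p(1)
\end{equation}
and, uniformly in $t\in[0,t^*]$,
\begin{equation}
\label{rep V}
V_n(t)=\sqrt n\int_0^t\frac{I\{\Sz(w)>0\}}{\Sz(w)}\,\Pn M(dw)+o_p(1).
\end{equation}
Moreover, $(\sqrt n(\hat\eta_n-\eta^0),V_n)$ converges weakly in
$\Re^k\times D[0,t^*]$ to $(\Sigma^{-1}Z_1,Z_2)$. Here $Z_1\sim N(0,\Sigma)$,
and $Z_2$ is a zero-mean Gaussian process, independent of $Z_1$, with
covariance function $\int_0^{t_1\wedge t_2}d\Lambda_0/\sz$.
\end{theo}

In \cite{Pen14}, the integral in (\ref{rep eta}) is written in the variable
$w=\cE(v)$.

\begin{proof}
Lemma \ref{lemm-derivatives} and consistency give
$\Delta_n(|\hat\eta_n-\eta^0|)\pto0$. Integrating $\dot\Psi_n$ along the
segment from $\eta^0$ to $\hat\eta_n$, we obtain
\[
\Psi_n(\eta^0)=[\Sigma+o_p(1)](\hat\eta_n-\eta^0)
\]
with probability tending to one. With (\ref{score}), this proves
(\ref{rep eta}) and shows that $\sqrt n(\hat\eta_n-\eta^0)=O_p(1)$.
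Integrating $\nabla_\eta\tilde\Lambda_n=-B_n$ along the same segment gives
\[
\bigl\|V_n-\sqrt n[\tilde\Lambda_n(\cdot\,;\eta^0)-\Lambda_0]\bigr\|
\le2\sqrt n\,|\hat\eta_n-\eta^0|\,\Delta_n(|\hat\eta_n-\eta^0|)=o_p(1).
\]
With probability tending to one, $\Sz>0$ on $\cT$, and then
$\tilde\Lambda_n(t;\eta^0)-\Lambda_0(t)=\int_0^td\Pn M/\Sz$. This proves
(\ref{rep V}).

By (\ref{score}) and (\ref{hazard}), it remains to find the limit of
$(Z_{1n},Z_{2n})$. The summand of $Z_{2n}(t)$ is the difference of
$\int_0^tdN/\sz$ and $\int_0^tdA/\sz$. Let $g_t$ be either of these. It is
nondecreasing in $t$ and lies in $[0,C\ell]$, so for $t<t'$
\[
\PP(g_{t'}-g_t)^2\le\PP(g_{t^*}g_{t'})-\PP(g_{t^*}g_t).
\]
The function $t\mapsto\PP(g_{t^*}g_t)$ is bounded and nondecreasing, and it
is continuous because $\mu$ has no atoms. Hence $O(\varepsilon^{-2})$
brackets with endpoints $g_t,g_{t'}$ cover both families. Adjoin the $k$
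coordinates of $\int\zeta\,dM^\dagger$. Then $(Z_{1n},Z_{2n})$ converges to a
jointly Gaussian limit $(Z_1,Z_2)$ in the uniform norm, and so also in
Skorohod's topology.

By (\ref{isometry}) and Lemma \ref{lemm-means}, $Z_1$ and $Z_2$ have the
stated covariances, and
\[
\mathrm{Cov}\{Z_1,Z_2(t)\}=\int_0^t\frac{\PP Y[\zeta]}{\sz}\,d\Lambda_0=0 .
\]
They are therefore independent.
\end{proof}

\begin{coro}
In the setting of Theorem \ref{theo-main}, the limit law of
$\sqrt n(\hat\eta_n-\eta^0)$ is $N(0,\Sigma^{-1})$.
\end{coro}

\begin{proof}
This is the law of $\Sigma^{-1}Z_1$.
\end{proof}

\begin{coro}
In the setting of Theorem \ref{theo-main}, $W_n$ has a zero-mean Gaussian
weak limit in $D[0,t^*]$, with covariance function
\[
\int_0^{t_1\wedge t_2}\frac{d\Lambda_0}{\sz}+b(t_1)\trp\Sigma^{-1}b(t_2).
\]
In particular, $\|\hat\Lambda_n-\Lambda_0\|\pto0$.
\end{coro}

\begin{proof}
By Lemma \ref{lemm-derivatives}, $\|B_n(\cdot\,;\eta^0)-b\|\pto0$. So $W_n$
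converges weakly to $Z_2-b\trp\Sigma^{-1}Z_1$, whose two terms are
independent.
\end{proof}

\section{Role of the Moment Condition}
\label{sec-moment}

Condition (M) is no restriction for bounded hazards. Nor is it one for
minimal, perfect or imperfect repair with unit-speed ageing and a finite
cumulative hazard.

\begin{prop}
Condition (M) holds if $\lambda_0$ is bounded on $\cT$. It also holds if
$\Lambda_0(s^*)<\infty$ and $\cE'$ is bounded below by a positive constant.
\end{prop}

\begin{proof}
In the first case $A(\cT)$ is bounded, and $N=A+M$. In the second, the
substitution $w=\cE(v)$ shows that $A^\dagger$ grows by at most a constant
$c$ between successive event times $T_j$ and $T_{j+1}$. The stochastic
exponential
$I\{v<T_{j+1}\}\exp\{A^\dagger(v)-A^\dagger(v\wedge T_j)\}$ is then a bounded
martingale, equal to one up to $T_j$. So, given $T_j\le s^*$, the probability
of no further event by time $s^*$ is at least $e^{-c}$. Thus $N^\dagger(s^*)$
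has a geometric tail.
\end{proof}

In general, the effect of a unit on its own weight, which was bounded in
Step~2, can exceed the order $n^{-1/2}$.

\begin{prop}
For each $p\in(1,2)$ there is a model with $\PP[N^\dagger(s^*)^p]<\infty$
that satisfies all the assumptions of \cite{Pen14}, and in which the
maximizer $\hat\eta_n$ of $l_n$ is a consistent root but
$\sqrt n(\hat\eta_n-\eta^0)$ is not tight.
\end{prop}

\begin{proof}
We construct two models and show that one of them has this property. Put
$\gamma=1-1/p<1/2$ and choose $1<a<2(2-\gamma)/3$. Take $s^*=3$, $t^*=1$,
$Y^\dagger\equiv1$, $\Lambda_0(t)=t^\gamma$, $\kappa=e^{\eta X}$,
$\Gamma=(-1,1)$ and $\eta^0=0$. At time zero, a unit receives a fair coin
$X_0\in\{0,1\}$ and an independent $K\ge1$ with $\PP\{K>x\}=x^{-a}/2$ for
$x\ge1$. Let $\sigma$ be the time of its first event after time $1$, or
$\infty$ if there is none. Set
\[
\cE(v)=v/K\quad(v\le\sigma),\qquad\cE(v)=(v-\sigma)/K\quad(v>\sigma).
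\]
Events occur with intensity $\lambda_0[\cE(v)]$. Since
$A^\dagger(3)\le CK^{1-\gamma}=CK^{1/p}$, the count $N^\dagger(3)$ is
dominated, given $K$, by a Poisson variable with that mean. Hence
$\PP[N^\dagger(3)^p]\le C\,\PP K<\infty$.

Let $\mathcal R$ be the set of the unit's event times in $(0,1]$. The two
models have the same events and the bounded predictable covariates
\[
X(v)=X_0,\qquad X^\sharp(v)=X_0+I\{v-\sigma\in\mathcal R\}.
\]
In both, $z^{(j)}$ is bounded and free of $\eta$, so (C1) and (C5) hold.

In the first model $Y(w;\eta)=e^{\eta X_0}Y(w)$. Here $Y$ is nonincreasing
and independent of $X_0$, and $I\{K=1\}\le Y\le2K$. The Glivenko-Cantelli
argument gives (C2)--(C4) on all of $\Gamma$, with $q=e^\eta/(1+e^\eta)$ and
$\mathbf v=1/4$. Almost surely, distinct units have no event age in common.
Passing to $X^\sharp$ therefore alters at most one term of each risk-set
average, by at most $C\max_iK_i/n=o_p(1)$. So the second model satisfies the
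same conditions with the same limits.

The predictable set $\{X\ne X^\sharp\}$ is finite and $A^\dagger$ is
continuous, so almost surely no event falls in that set. In both models,
then, $l_n$ is concave and
\[
\Psi_n(\eta)\pto\mu(\cT)\Bigl(\frac12-\frac{e^\eta}{1+e^\eta}\Bigr).
\]
This limit is strictly decreasing and vanishes at $0$. Hence the separation
hypothesis of \cite{Pen14} holds, and both maximizers are consistent roots.
Also $|\dot\Psi_n|\le\Pn N(\cT)=O_p(1)$. In either model, tightness of
$\sqrt n\,\hat\eta_n$ would thus imply tightness of $\sqrt n\,\Psi_n(0)$.

At $\eta=0$ the models share $\Sz$, and $\|\Sz\|=O_p(1)$. If $\sigma_i\le2$,
passing to $X^\sharp$ raises $\dot S^{(0)}$ by $K_i/n$ at each of the event
ages in $\mathcal R_i/K_i$. With
$D=K\cdot\#\mathcal R\cdot I\{\sigma\le2\}$, we obtain
\[
\sqrt n\,[\Psi_n(0)-\Psi_n^\sharp(0)]\ge
\frac{\max_{i\le n}D_i}{n^{3/2}\,\|\Sz\|}.
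\]
Given $K$, the count $\#\mathcal R$ is Poisson with mean $K^{1-\gamma}$, and
$\sigma>2$ has probability $\exp\{-(2^\gamma-1)K^{1-\gamma}\}$. So
$\PP\{D>K^{2-\gamma}/2\mid K\}\to1$ as $K\to\infty$, and
$\PP\{D>x\}\ge cx^{-a/(2-\gamma)}$ for some $c>0$ and all large $x$. Since
$a/(2-\gamma)<2/3$, the right side of the last display tends to infinity in
probability. The two normalized scores cannot both be tight.
\end{proof}

The exponent in (M) is therefore the smallest for which
Theorem \ref{theo-main} holds throughout this class of models.

\end{document}
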